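# Expected Optimism of Misspecified Least Squares from Fixed Dimension to the Edge of Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Zhu (2025) expanded the expected optimism of misspecified least squares for a fixed number $d$ of features, with a remainder of order $n^{-3/2}$. We prove one deterministic formula that covers every dimension $1\le d\le n-C\log^4n$. Its relative error is at most of order $\sqrt{d/(n(n-d))}\,\{1+\log(n/(n-d))\}^2$. We assume only moment and small-ball bounds. The signal may be nonlinear, the noise heteroscedastic and the features dependent, and quadratic forms in the features need not concentrate. For $d\le n/2$ the absolute error is $O(d^{3/2}/n^2)$, and an example attains this order. For fixed $d$ we recover the Luo–Zhu expansion with remainder $O(n^{-2})$. As $d/n\to1$ we obtain the exact constant in the divergence of the optimism.

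Keywords: linear regression, optimism, misspecification, leverage, interpolation threshold.

## 1 Introduction and Backgrounds

### 1.1 The Peak of the Double-descent Curve

As the number of features approaches the sample size, the training error of least squares vanishes and its testing error diverges (Belkin et al., 2019; Hastie et al., 2022). The gap between the two, called the optimism (Efron, 2004), grows from order $1/n$ to a peak. We determine its expectation along this ascent, up to a polylogarithmic distance from the peak, without assuming that the linear model is correct.

### 1.2 Training and Testing Errors

We work in the random-X setting of Rosset and Tibshirani (2020). The training pairs $(x_i,y_i)$, $i\le n$, and the testing pair $(x,y)$ are i.i.d. in $\mathbb R^d\times\mathbb R$. For the least squares estimator $\hat\beta$, put
$$
\mathrm{RSS}=\sum_{i=1}^n(y_i-x_i^T\hat\beta)^2,\qquad e=y-x^T\hat\beta,
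$$
$$
\mathrm{Err}T=\frac1n\mathbb E\,\mathrm{RSS},\qquad \mathrm{Err}R=\mathbb Ee^2,\qquad \mathrm{Opt}=\mathrm{Err}R-\mathrm{Err}T .
$$

### 1.3 Linear Regression Model

Let $\Sigma=\mathbb Exx^T$ be invertible, and define
$$
\beta_0=\Sigma^{-1}\mathbb Exy,\qquad \varepsilon=y-x^T\beta_0,\qquad \sigma^2=\mathbb E\varepsilon^2>0,\qquad h=x^T\Sigma^{-1}x .
$$
The residual $\varepsilon$ contains both the noise and the nonlinear part of the signal. From the sample we form
$$
S=\sum_{i=1}^nx_ix_i^T,\qquad G=S^{-1},\qquad \hat q=x^TGx,\qquad \hat w=\frac1{1+\hat q}.
$$
A subscript indicates the sample size when needed. If the testing pair is added to the sample, it has leverage $1-\hat w$ and fitted residual $\hat we$. The Sherman–Morrison formula also gives
$$
G_{n+1}=G-\hat wGxx^TG,\qquad \hat\beta_{n+1}=\hat\beta+\hat weGx,\qquad \mathrm{RSS}_{n+1}=\mathrm{RSS}+\hat we^2. \tag{1.1}
$$

Section 2 reviews the existing formulas, Section 3 states our results, and Section 4 discusses their scope. The proofs are in the appendices.

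## 2 Optimism Measures in Low and High Dimensions

For fixed $d$, Theorem 3 of Luo and Zhu (2025) states that
$$
\mathrm{Opt}=\frac2n\mathbb E[\varepsilon^2h]+O(n^{-3/2}). \tag{2.1}
$$
The leading term is the least squares case of the penalty of Takeuchi (1976). Under fourth-moment and small-ball conditions, and for $d/n$ below a small constant, Mourtada (2022) bounds $\mathrm{Err}R-\sigma^2$ from above by $\mathbb E[\varepsilon^2h]/n$ plus a term of order $(d/n)^{3/2}$. He also shows that uneven leverage increases the risk in well-specified models.

For a Gaussian linear model the exact value is
$$
\mathrm{Opt}=\sigma^2\Big(\frac dn+\frac d{n-d-1}\Big), \tag{2.2}
$$
so (2.1) fails when $d$ is proportional to $n$. In that regime, (2.2) remains asymptotically valid for well-specified models whose whitened features have independent coordinates (Rosset and Tibshirani, 2020; Patil et al., 2024). El Karoui (2018) treats elliptical-type designs in a linear model with independent errors, and finds that the answer depends on the radial law.

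More recent work weakens independence to concentration. The multiplicative approximations for ridge regression of Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) assume that quadratic forms in the features concentrate. So do the local laws of Fan et al. (2026) and Ma and Misiakiewicz (2026). Yaakoubi et al. (2026) assume Lipschitz concentration and a strongly convex penalty. Such concentration makes all leverages nearly equal, and so removes the interaction between $\varepsilon^2$ and $h$ that drives (2.1).

The formula below keeps this interaction at every dimension. We know of no earlier result that gives the expected optimism for general designs and responses when $n-d=o(n)$.

## 3 Optimism for Linear Regression Model

### 3.1 Theoretical Results

**Assumptions B.** There are constants $\alpha\in(0,1]$ and $K_1,K_2,\ldots$ such that:

- **(B1)** For every integer $p\ge1$ and unit vector $u$, $\|u^T\Sigma^{-1/2}x\|_{L^p}\le K_p$ and $\|\varepsilon\|_{L^p}\le K_p\sigma$.
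- **(B2)** For every orthogonal projection $\Pi$ of rank $k\ge1$ and every $t>0$, $\mathbb P(\|\Pi\Sigma^{-1/2}x\|\le t)\le K_kt^{\alpha k}$.

No growth rate is imposed on $K_p$. Condition (B2) holds if the $k$-dimensional marginals of $\Sigma^{-1/2}x$ have densities bounded in terms of $k$. Designs that satisfy both conditions with dimension-free constants include centered log-concave laws and arbitrary mixtures of centered Gaussians with covariances comparable to $\Sigma$. Another example is orthonormal Gaussian polynomial features of bounded degree, observed with independent standard Gaussian noise.

Throughout, constants depend only on $\alpha$ and $(K_p)$, and on the order of any moment being bounded.

The formula involves three deterministic objects. A positive definite matrix $Q$ determines a weight $w$ through
$$
Q^{-1}=n\,\mathbb E[w\,xx^T],\qquad w=\frac1{1+x^TQx}. \tag{3.1}
$$
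The weight determines a regression target and its residual,
$$
b=\arg\min_\beta\mathbb E[w(y-x^T\beta)^2],\qquad r=y-x^Tb. \tag{3.2}
$$
Finally, a symmetric matrix $V$ solves the linear equation
$$
V=n\,Q\,\mathbb E\big[w^2(r^2+x^TVx)\,xx^T\big]\,Q. \tag{3.3}
$$
Up to scale, (3.1) is the multivariate $t$ scatter equation (Kent and Tyler, 1991). Niu et al. (2025) use the same equation to describe $\mathbb EG$ under row sampling when $n\gtrsim d\log d$.

**Theorem 1.** *Under Assumptions B there is a constant $C$ with the following property. Let $n\ge2$ and $1\le d\le n-C\log^4n$, and put*
$$
\gamma=\sqrt{\frac d{n(n-d)}}\,\Big(1+\log\frac n{n-d}\Big)^2 .
$$
*Then (3.1)–(3.3) have unique solutions, and*
$$
\big|\mathrm{Err}R-\mathbb Er^2-\operatorname{tr}(\Sigma V)\big|\le C\sigma^2\frac d{n-d}\,\gamma,\qquad
\big|\mathrm{Err}T-\mathbb E[wr^2]\big|\le C\sigma^2\frac{d(n-d)}{n^2}\,\gamma .
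$$
*The quantity*
$$
\mathcal O=\mathbb E[(1-w)r^2]+\operatorname{tr}(\Sigma V)
$$
*lies between $C^{-1}$ and $C$ times $\sigma^2d/(n-d)$, and*
$$
|\mathrm{Opt}-\mathcal O|\le C\gamma\,\mathcal O. \tag{3.4}
$$

*Proof.* See Appendix D. ∎

In particular, $\mathrm{Opt}/\mathcal O\to1$ whenever $(n-d)/\log^4n\to\infty$. In low dimension, the theorem gives (2.1) with a smaller remainder that is explicit in $d$.

**Corollary 2.** *Under Assumptions B, if $n\ge C$ and $d\le n/2$, then*
$$
\mathrm{Err}R=\sigma^2+\frac{\mathbb E[\varepsilon^2h]}n+O\Big(\frac{\sigma^2d^2}{n^2}\Big),\qquad
\mathrm{Opt}=\frac2n\mathbb E[\varepsilon^2h]+O\Big(\frac{\sigma^2d^2}{n^2}\Big).
$$

*Proof.* See Appendix E. ∎

By (2.2), this remainder cannot be reduced. The next corollary evaluates $\mathcal O$ in three cases.

**Corollary 3.** *Assume the setting of Theorem 1.*

*(i) If $\mathbb E[\varepsilon\mid x]=0$ and $\mathbb E[\varepsilon^2\mid x]=\sigma^2$, then $\mathcal O=\sigma^2\{d/n+\operatorname{tr}(\Sigma Q)\}$.*

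*(ii) If $d/n\to1$ and $(n-d)/\log^4n\to\infty$, with the constants in Assumptions B fixed, then*
$$
\mathrm{Opt}\sim\frac{\mathbb E[wr^2]}{\mathbb Ew}\operatorname{tr}(\Sigma Q).
$$

*(iii) If $\Sigma^{-1/2}x$ is spherically symmetric, then $w=1/(1+th)$, where $t>0$ solves $\mathbb Ew=1-d/n$, and*
$$
\mathcal O=\mathbb E[(1-w)r^2]+td\,\frac{\mathbb E[w^2hr^2]}{\mathbb E[w^2h]} .
$$
*In the regime of (ii), such designs satisfy*
$$
\mathrm{Opt}\sim\frac{nd}{n-d}\,\min_\beta\mathbb E\frac{(y-x^T\beta)^2}h. \tag{3.5}
$$

*Proof.* See Appendix E. ∎

Formula (2.1) weights squared residuals by $h$, while (3.5) weights them by $1/h$. For elliptical designs, misfit at outlying inputs therefore matters most in small models. Misfit at central inputs matters most near interpolation.

**Remark 4.** Assumptions B are stronger than Assumption A1 of Luo and Zhu, which asks only for root-$n$ consistency of the sample moments. Some strengthening is necessary for a statement about expectations. Let $d=1$, let $\mathbb P(0<x\le t)=1/(1-\log t)$ for $0<t\le1$, and let $y$ be an independent standard normal variable. Then A1 holds, but $\mathrm{Err}R=1+\mathbb E(\sum_ix_i^2)^{-1}=\infty$ for every $n$.

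### 3.2 More Theoretical Results

For $d\le n/2$, the right side of (3.4) has order $\sigma^2d^{3/2}/n^2$. A third-moment term of this size is really present.

**Proposition 5.** (Sharpness) *For a fixed law that satisfies Assumptions B,*
$$
\lim_{n\to\infty}n^2(\mathrm{Opt}-\mathcal O)=4\big\|\mathbb E[\varepsilon\,(\Sigma^{-1/2}x)^{\otimes3}]\big\|_F^2-\mathbb E[\varepsilon^2h].
$$
*For each $k\ge4$ there is a law with $d=\binom k2$ and $\sigma=1$, satisfying Assumptions B with constants independent of $k$, for which this limit equals $(k-3)d\sim\sqrt2\,d^{3/2}$.*

*Proof.* See Appendix F. ∎

The main ingredient of Theorem 1 is that the leverage of a new point is close to a deterministic function of that point.

**Theorem 6.** *Under Assumptions B with $\Sigma=I$, let $p\ge1$, $n\ge2$ and $n-d\ge C_p\log^4n$. For every deterministic matrix $B$ of operator norm at most one,*
$$
\big\|x^TB(G-Q)x\big\|_{L^p}\le C_p\frac d{(n-d)^{3/2}}\Big(1+\log\frac n{n-d}\Big)^2 .
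$$

*Proof.* See Appendix C. ∎

Two difficulties arise near the threshold. First, a direct Efron–Stein bound gives relative fluctuations of order $\sqrt n/(n-d)$, which is useless when $n-d\le\sqrt n$. We instead replace $S$ gradually by a population moment matrix weighted with the observed leverage function. Along this path, the leading error term has a favorable sign. Second, equation (3.3) becomes nearly singular in one direction. We control that direction by following $\mathbb E\,\mathrm{RSS}$ as the sample size varies.

## 4 Contribution and Discussion

### 4.1 Contributions

Theorem 1 extends the optimism formula (2.1) from fixed dimension to all $d\le n-C\log^4n$, with a finite-sample relative error bound. It shows that misspecification enters through the weighted target $b$, which differs in general from $\beta_0$. It also separates two errors in low dimension. The formula $\mathcal O$ captures the $d^2/n^2$ correction to (2.1), and leaves a term whose worst-case order is $d^{3/2}/n^2$.

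### 4.2 Future Works

We do not know whether the logarithmic factor in $\gamma$ is needed, and we do not claim that the rate is optimal as $d/n\to1$. Some gap between $d$ and $n$ is necessary, since (2.2) is infinite at $d=n-1$. Our results do not cover $n-d<C\log^4n$, the overparameterized regime or ridge penalties. The proof of Theorem 1 uses only finitely many of the constants $K_p$, but we have not minimized their number.

## Appendix A. Notation and Preliminary Lemmas

By linear equivariance we may assume $\Sigma=I$, $\beta_0=0$ and $\sigma=1$. Then $z=(x,y)$ satisfies $\mathbb Ezz^T=I$. Put
$$
m=n-d,\qquad \kappa=\frac nm,\qquad \tau=\frac dm=\kappa-1,\qquad L=1+\log\kappa,\qquad \delta=\frac{L^2}{\sqrt m},
$$
so that $\gamma=\delta\sqrt{\tau/\kappa}$. We always assume that $m$ is large and $m\ge\log^4n$. In particular $\delta\lesssim1$. These conditions persist when $n$ increases with $d$ fixed.

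The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are listed in increasing order, and $\preceq$ is the semidefinite order. For a symmetric matrix, $A\asymp a$ means that all its eigenvalues are of order $a$.

Let $\mathbb E_*$ integrate over the testing pair only, and write
$$
|f|_p=(\mathbb E_*|f|^p)^{1/p},\qquad M[f]=\mathbb E_*[f\,xx^T].
$$
We write $\xi\prec a$, or $\xi=O_\prec(a)$, if for every $p$ we have $\|\xi\|_{L^p}\le C_pa$ once $m\ge m_p$. By Hölder's inequality such bounds can be multiplied. Other bounds that involve a moment order $p$ may likewise require $m\ge m_p$.

A superscript minus denotes an object computed from the first $n-1$ observations. By (B2), hyperplanes have probability zero, so $S$ is almost surely invertible.

**Lemma 7.** *Let $A$ be a matrix that does not depend on the testing pair, and let $f$ be a function of that pair.*

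*(a) $|x^TAx|_p\lesssim\|A\|_1$.*

*(b) $\|M[f]\|\lesssim|f|_{3/2}$ and $\|\mathbb E_*[fx]\|\le|f|_2$. If $f>0$, then $\lambda_1(M[f])\gtrsim1/|f^{-1}|_2$.*

*(c) If $A\succeq0$ has eigenvalues $a_1\ge a_2\ge\cdots$, then for some $k=k(p)$,*
$$
|(1+x^TAx)^{-1}|_p\lesssim\Big(1+\sum_{i\ge k}a_i\Big)^{-1}.
$$
*The right side is at most $2/(1+\operatorname{tr}A)$ if $\|A\|\le(1+\operatorname{tr}A)/(2k)$.*

*Parts (a) and (b) also hold with $z$ in place of $x$.*

*Proof.* Part (a) follows from the singular value decomposition and (B1). The upper bounds in (b) are Hölder's inequality. The lower bound follows from $1\le\mathbb E_*[f(u^Tx)^2]\,\mathbb E_*[f^{-1}(u^Tx)^2]$ for unit vectors $u$.

For (c), take $k>2p/\alpha$, so that $\mathbb E\|\Pi x\|^{-2p}\lesssim1$ for projections of rank $k$. Let $\Pi_l$ project onto the $l$-th complete block of $k$ consecutive eigenvectors of $A$. Then
$$
x^TAx\ge\sum_la_{lk}\|\Pi_lx\|^2,\qquad k\sum_la_{lk}\ge\sum_{i\ge k}a_i .
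$$
Apply Jensen's inequality to $t\mapsto t^{-p}$, with weights proportional to $1,a_k,a_{2k},\ldots$. ∎

The next lemma is a leave-one-out argument in the manner of Bousquet and Elisseeff (2002) and Chatterjee (2007). Write $D_n=(z_1,\ldots,z_n)$.

**Lemma 8.** *(a) Let $\zeta$ be a function of $(D_n,z)$, and let $Z$ be its average over all permutations of $D_n$. Let $\mathcal F$ be generated by $(D_{n-1},z)$. Suppose that*
$$
\zeta\prec a,\qquad \mathbb E[\zeta\mid\mathcal F]\prec a/\sqrt m,\qquad Z-Z'\prec a/m
$$
*for some $\mathcal F$-measurable $Z'$. Then $Z\prec a/\sqrt m$.*

*(b) Let $f(D,z)$ be symmetric in the sample $D$, and let $\bar f(D)=\mathbb E_*f(D,z)$. Suppose that*
$$
f(D_{n-1},z_n)\prec1,\qquad \frac1n\sum_if(D_n\setminus z_i,z_i)\prec m^{-1/2},\qquad \bar f(D_n)-\bar f(D_{n-1})\prec\frac1m .
$$
*Then $\bar f(D_n)\prec m^{-1/2}$.*

*Proof.* (a) Let $p$ be even and $t=\|Z\|_{L^p}+a/m$. By symmetry,
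$$
\mathbb EZ^p=\mathbb E[\zeta(Z^{p-1}-Z'^{\,p-1})]+\mathbb E\big[\mathbb E[\zeta\mid\mathcal F]\,Z'^{\,p-1}\big]\lesssim\frac{a^2}mt^{p-2}+\frac a{\sqrt m}t^{p-1}.
$$
Hence $t\lesssim a/\sqrt m$.

(b) Apply (a) to $\zeta=\bar f(D_n)-f(D_{n-1},z_n)+n^{-1}\sum_if(D_n\setminus z_i,z_i)$. ∎

We now bound the spectrum of $S$. The first half of the proof uses the deletion weights of reverse volume sampling (Dereziński and Warmuth, 2018). The second half is the small-ball method (Koltchinskii and Mendelson, 2015).

**Lemma 9.** *We have $\|G\|\prec n^{4/\alpha}$. With probability at least $1-C\exp(-cm)$,*
$$
1+\operatorname{tr}G\ge\frac45\kappa,\qquad \lambda_1\Big(\sum_{i\le n}z_iz_i^T\Big)\ge\frac{cm^2}n. \tag{A.1}
$$

*Proof.* Let $\bar w_n=\mathbb E_*\hat w$, which is nondecreasing in $n$. The numbers $1-x_i^TGx_i$ sum to $m$, and the last one equals $\hat w^-(x_n)$. Hence every symmetric function $F\ge0$ of $D_n$ satisfies
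$$
\mathbb E[\hat w^-(x_n)F]=\frac mn\mathbb EF .
$$
Take $F=\bar w_n^{-p}$, and then $F=\bar w_n^{p-1}$. Monotonicity gives
$$
\frac mn\mathbb E\bar w_n^{-p}\le\mathbb E\bar w_{n-1}^{1-p},\qquad \mathbb E\bar w_{n-1}^p\le\frac mn\mathbb E\bar w_n^{p-1}.
$$
Iterating, for integers $p\le m/10$,
$$
\mathbb E\bar w_n^{-p}\le\prod_{i=0}^{p-1}\frac{n-i}{m-i}\le(2\kappa)^p,\qquad
\mathbb E\bar w_n^p\le\prod_{i=1}^p\frac{m+i}{n+i}\le\Big(\frac{1.1}\kappa\Big)^p .
$$
Thus $1/4\le\kappa\bar w_n\le5/4$ with probability at least $1-C\exp(-cm)$. Jensen's inequality gives $\bar w_n\ge1/(1+\operatorname{tr}G)$, and the first part of (A.1) follows. If $u$ is a top eigenvector of $G$, then
$$
\bar w_n\le\|G\|^{-\alpha/4}\,\mathbb E_*|u^Tx|^{-\alpha/2}\lesssim\|G\|^{-\alpha/4}.
$$
This proves $\|G\|\prec n^{4/\alpha}$.

Next let $l=\lfloor m/2\rfloor$ and $T=\sum_{i\le n-l}z_iz_i^T$. Outside an event of probability $C\exp(-cm)$ we have $\bar w_{n-l}\ge1/(8\kappa)$. Lemma 7(c) with $p=1$ then gives $\sum_{i\ge k}1/\lambda_i(S_{n-l})\le C\kappa$.

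Condition on such a sample. Put $\eta=c_0m/\kappa$ and $H=\eta(T+\eta I)^{-1}$. By interlacing, $\operatorname{tr}H\le k+Cc_0m$. Let $\mathcal U$ be the set of unit vectors with $u^TTu\le\eta$. These vectors satisfy $u^TH^{-1}u\le2$.

Let $\psi(t)=\min(|t|,1)$. By (B1) and the Paley–Zygmund inequality, $\mathbb E\psi(u^Tz)\ge c_1$ for every unit vector $u$. Symmetrization and contraction give
$$
\mathbb E\sup_{u\in\mathcal U}\Big|\sum_{n-l<i\le n}\{\psi(u^Tz_i)-\mathbb E\psi(u^Tz)\}\Big|\le4\sqrt{2l\operatorname{tr}H}\le\frac{c_1l}4
$$
if $c_0$ is small and $m$ is large. By the bounded differences inequality, with probability at least $1-\exp(-cm)$, we have $\sum_{n-l<i\le n}\psi(u^Tz_i)\ge c_1l/2$ on all of $\mathcal U$. There, $\sum_{n-l<i\le n}(u^Tz_i)^2\ge c_1^2l/4\ge\eta$. Unit vectors outside $\mathcal U$ already satisfy $u^TTu>\eta$. ∎

Extend the sample to an infinite sequence, and let $\Omega$ be the event that (A.1) holds at every sample size $j\ge n-1$. Then $\mathbb P(\Omega^c)\lesssim\exp(-cm)$, which is smaller than any fixed negative power of $n$. Every quantity that we estimate on $\Omega$ is $O_\prec(n^C)$ by the first claim of Lemma 9. Bounds proved on $\Omega$ therefore also hold in the sense of $\prec$.

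Interlacing gives $\lambda_i(S_n)\ge\lambda_1(S_{n+i-1})$. Together with Lemma 7, this shows that on $\Omega$
$$
\lambda_i(S)\gtrsim\frac{(m+i)^2}n,\qquad \|G\|\lesssim\frac\kappa m,\qquad \operatorname{tr}G\lesssim\tau,\qquad |\hat w|_p\lesssim\frac1\kappa,\qquad |\hat w^{-1}|_p\lesssim\kappa. \tag{A.2}
$$
The same bounds hold at sample size $n-1$. By (1.1) and independence,
$$
\|G-G^-\|_1=\hat w^-(x_n)\|G^-x_n\|^2\prec\frac\tau m,\qquad\text{so}\qquad \hat w-\hat w^-\prec\frac1{\kappa m}. \tag{A.3}
$$
Now apply Lemma 8(b) to $f=\kappa\hat w-1$, whose leave-one-out average is zero. This yields
$$
n\,\mathbb E_*\hat w-m\prec\sqrt m. \tag{A.4}
$$

## Appendix B. The Deterministic Equations

In this appendix we replace $n$ by a real number $\nu$, both in (3.1)–(3.3) and in the definitions of $m,\kappa,\tau$. We assume that $\nu-d$ is large. For symmetric $B$, define
$$
\mathcal KB=\nu M[w^2\,x^TQBQx].
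$$

**Lemma 10.** *(a) Equation (3.1) has a unique positive definite solution, and*
$$
Q\asymp1/m,\qquad \mathbb Ew=1/\kappa,\qquad |w|_p\lesssim1/\kappa,\qquad |w^{-1}|_p\lesssim\kappa,\qquad \|b\|\lesssim d/\nu .
$$

*(b) Let $R$ be positive definite and $w_R=1/(1+x^TRx)$. If $\|R^{-1}-\nu M[w_R]\|\le\eta m$ and $|\nu\mathbb E_*w_R-m|\le\eta m$, then $\|R-Q\|\lesssim\eta\|R\|$.*

*(c) The map $1-\mathcal K$ has an inverse of norm $O(\kappa)$. Equation (3.3) has a unique solution, $V\asymp1/m$, and for symmetric $B$*
$$
\operatorname{tr}\{V(B-\mathcal KB)\}=\nu\,\mathbb E[w^2r^2x^TQBQx],\qquad \mathbb E[w^2(r^2+x^TVx)]=\mathbb E[wr^2]. \tag{B.1}
$$

*(d) Every symmetric $F$ can be written as*
$$
F=B-\mathcal KB+\lambda\kappa^2M[w^2],\qquad \|B\|+|\lambda|\lesssim\|F\|. \tag{B.2}
$$
*For $F=\kappa M[w]$ we have $\lambda=1+O(1/\kappa)$.*

*(e) The function $\rho(\nu)=\nu\,\mathbb E[wr^2]$ satisfies $\rho'(\nu)=\mathbb E[w(r^2+x^TVx)]=O(1)$.*

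*Proof.* (a) By (B2), the function $\nu\mathbb E\log(1+x^TQx)-\log\det Q$ is at least
$$
m\log_+\|Q\|+\log_+\|Q^{-1}\|-C\nu .
$$
It therefore has a minimizer, and the minimizer solves (3.1).

Let $Q$ be any solution. Multiplying (3.1) by $Q$ and taking traces gives $\mathbb Ew=1/\kappa$. Lemma 7(a),(b) give $\|Q\|\lesssim(1+\operatorname{tr}Q)/\nu$. Lemma 7(c) then gives $|w|_p\lesssim1/(1+\operatorname{tr}Q)$, while Jensen's inequality gives $\mathbb Ew\ge1/(1+\operatorname{tr}Q)$. Hence $1+\operatorname{tr}Q\asymp\kappa$, and Lemma 7(b) yields $Q^{-1}\asymp m$.

The bound on $b$ follows from $b=\nu Q\mathbb E[wyx]=-\nu Q\mathbb E[(1-w)yx]$ and $|1-w|_p\lesssim\tau$. Uniqueness follows from (b) with $\eta=0$.

(b) We use a Doeblin argument. Consider the probability densities
$$
\pi_0=\kappa w,\qquad \pi_u=\nu w\,(u^TQ^{1/2}x)^2\quad(\|u\|=1).
$$
By (a) and (B2), each of them exceeds a fixed positive constant with probability at least $4/5$. Any two therefore overlap by a constant. So if $g$ takes values in an interval of length $\ell$, then any two of these densities satisfy
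$$
|\mathbb E_*[\pi g]-\mathbb E_*[\pi'g]|\le(1-c)\ell. \tag{B.3}
$$
Let $\mathcal I$ be the smallest interval that contains $1$ and the spectrum of $Q^{1/2}R^{-1}Q^{1/2}$. The function $g=w_R/w$ takes values in $\mathcal I$. By hypothesis, each endpoint of $\mathcal I$ is within $O(\eta)$ of $\mathbb E_*[\pi g]$ for one of the densities. Thus $|\mathcal I|\le(1-c)|\mathcal I|+O(\eta)$. This gives $\|R^{-1}-Q^{-1}\|\lesssim\eta m$, and (b) follows.

(c) The map $\mathcal K$ preserves the semidefinite order, and
$$
(1-\mathcal K)Q^{-1}=\nu M[w^2]\asymp m/\kappa. \tag{B.4}
$$
Hence $\mathcal KQ^{-1}\preceq(1-c/\kappa)Q^{-1}$. The series $\sum_j\mathcal K^j$ therefore converges, preserves the order and has norm $O(\kappa)$.

Equation (3.3) says that $(1-\mathcal K)(Q^{-1}VQ^{-1})=\nu M[w^2r^2]$. The right side is $\asymp m/\kappa$. For the lower bound, note that $\mathbb P(|r|\ge1/2)\ge c_1$ by the Paley–Zygmund inequality, while $\mathbb P(w<c/\kappa)+\mathbb P(|u^Tx|<c)\le c_1/2$ for small $c$ and unit $u$. Comparison with (B.4) gives $V\asymp1/m$.

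The first identity in (B.1) is the trace of (3.3) against $B$. The second is the case $B=Q^{-1}$.

(d) Let $B_1=(1-\mathcal K)^{-1}F$, $t=\lambda_1(Q^{1/2}B_1Q^{1/2})$ and $B=B_1-tQ^{-1}$. By (B.4), the identity in (B.2) holds with $\lambda=t\nu/\kappa^2=O(\|F\|)$.

The extreme eigenvalues of $Q^{1/2}BQ^{1/2}$ are $0$ and some $\ell\ge0$. Moreover,
$$
u^TQ^{1/2}(\mathcal KB)Q^{1/2}u=\mathbb E[\pi_ug],\qquad g=w\,x^TQBQx\in[0,\ell].
$$
Since $\|B-\mathcal KB\|\lesssim\|F\|$, inequality (B.3) gives $\ell\le(1-c)\ell+C\|F\|/m$. Hence $\|B\|\lesssim\|F\|$.

For $F=\kappa M[w]$, take the trace of (B.2) against $Q$:
$$
\kappa-1=\nu\,\mathbb E[w^2x^TQBQx]+\lambda\kappa^2\,\mathbb E[w-w^2]=\lambda\kappa+O(1).
$$

(e) By (c) and the implicit function theorem, $Q$ is continuously differentiable in $\nu$. Put $B=\partial_\nu Q^{-1}$. Then $\partial_\nu w=w^2x^TQBQx$ and $B-\mathcal KB=M[w]$. The derivative of $b$ does not contribute to $\rho'$, because $b$ is a minimizer. So $\rho'=\mathbb E[wr^2]+\nu\mathbb E[w^2r^2x^TQBQx]$, and (B.1) completes the proof. ∎

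## Appendix C. Proof of Theorem 6

We prove slightly more. Let $Q$ and $w$ be defined with any $\nu\in[n,n+1]$. Then, for deterministic $B$ with $\|B\|\le1$,
$$
x^TB(G-Q)x\prec\tau\delta,\qquad\text{and hence}\qquad \hat w-w\prec\tau\delta/\kappa^2. \tag{C.1}
$$
The path used below is related to the interpolation of Cheng and Montanari (2024), and to the characteristic flows used for local laws, as in Ma and Misiakiewicz (2026). Here it is built from the random function $\hat q$.

**Step 1: the path.** For $0\le s\le1$, define
$$
A_s=nM\Big[\frac1{1+\hat q}-\frac s{1+s\hat q}\Big]=nM\Big[\frac{1-s}{(1+\hat q)(1+s\hat q)}\Big],\qquad J_s=(sS+A_s)^{-1},\qquad j_s=x^TJ_sx .
$$
Then $J_1=G$ and $J_0=(nM[\hat w])^{-1}$.

Put $\kappa_s=1+s\tau$, so that $s\kappa\le\kappa_s\le\kappa$. For $u\ge0$, the ratio $(1+su)/\kappa_s$ lies between $1$ and $(1+u)/\kappa$. Positive and negative moment bounds for $(1+u)/\kappa$ therefore pass to $(1+su)/\kappa_s$.

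We claim that on $\Omega$
$$
\|A_s\|\lesssim\frac m{\kappa_s},\qquad \|J_s\|\lesssim\frac{\kappa_s}m,\qquad \operatorname{tr}J_s\lesssim\tau,\qquad |(1+j_s)^{-1}|_p\lesssim\frac1\kappa. \tag{C.2}
$$
By (A.2) and Lemma 7(b), $A_s\asymp(1-s)m/\kappa_s$. For $s\ge1/2$ we also have $\lambda_1(sS)\gtrsim m/\kappa_s$. Hence $J_s^{-1}\succeq c(sS+m\kappa_s^{-1}I)$, which gives the first two bounds. It also gives
$$
\operatorname{tr}J_s\lesssim\sum_{i\le d}\Big(\frac{si^2}n+\frac m{\kappa_s}\Big)^{-1}\lesssim\min\big\{\tau\kappa_s,\sqrt{\kappa\kappa_s/s}\big\}\lesssim\tau .
$$
In the last step we use the first entry of the minimum if $s\tau\le1$, and the second otherwise.

By Lemma 7(c), the last bound in (C.2) follows once $1+\operatorname{tr}J_s\gtrsim\kappa$. This is trivial for $\tau\le1$. For $\tau>1$, let $m'=\lceil n/\kappa_s\rceil\in[m,n]$ and $n'=d+m'$. Then $n'/m'\ge3/2$, so (A.1) gives
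$$
\operatorname{tr}G_{n'}\gtrsim\kappa_s,\qquad \lambda_1(S_{n'})\gtrsim n/\kappa_s^2 .
$$
Consequently $J_s^{-1}\preceq sS_{n'}+Cm\kappa_s^{-1}I\preceq C(\kappa_s/\kappa)S_{n'}$, and $\operatorname{tr}J_s\gtrsim\kappa$.

The same proof applies to $A_s^-$ and $J_s^-$, in whose definitions we keep the factor $n$.

**Step 2: the fluctuation term.** Let
$$
W_s=nM[(1+sj_s)^{-2}],\qquad N_s=J_s(S-W_s)J_s,\qquad a=\tau\kappa/\kappa_s .
$$
We show that, uniformly in $s$,
$$
x^TBN_sx\prec a/\sqrt m. \tag{C.3}
$$
Drop the subscript $s$ from the matrices. The function $q\mapsto(1-s)/\{(1+q)(1+sq)\}$ has derivative at most $2/\{(1+q)^2(1+sq)\}$ in absolute value. So (A.3) gives $\|A-A^-\|\prec1/\kappa_s$.

Put $u=J^-x_n$ and $\theta=1/(1+sx_n^Tu)$. By independence, $\|u\|^2\prec\tau\kappa_s/m$ and $\theta\prec1/\kappa_s$. Define
$$
\check J=(sS+A^-)^{-1}=J^--s\theta uu^T .
$$
The resolvent identity gives $J=(I+E)\check J$ and $\check J=(I+E')J$, where $\|E\|,\|E'\|\prec1/m$. It follows that
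$$
Jx_n=\theta(I+E)u,\qquad n\theta^2\|u\|^2\prec a,\qquad \|J-J^-\|_1\prec\tau/m. \tag{C.4}
$$

We next check that $\|N-N^-\|_1\prec a/m$. We have $\|W\|\prec n/\kappa_s^2$, $\|W-W^-\|\prec n/(m\kappa_s^2)$ and $\|J\|_F^2\prec\tau\kappa_s/m$. Hence
$$
\|JWJ\|_1\prec a,\qquad \|JWJ-J^-W^-J^-\|_1\prec a/m .
$$
By (C.4) and exchangeability, $\|JSJ\|_1=\sum_i\|Jx_i\|^2\prec a$. Therefore $\|\check JS\check J-JSJ\|_1\prec a/m$. Finally,
$$
\check JS\check J-J^-S^-J^-=\theta^2(1+s^2u^TS^-u)\,uu^T-s\theta\,(uu^TS^-J^-+J^-S^-uu^T).
$$
Here $su^TS^-u\le x_n^Tu$ and $\|sS^-J^-\|=\|I-A^-J^-\|\prec1$. The trace norm of this difference is thus $O_\prec(1)\,\theta\|u\|^2\prec\tau/m\le a/m$.

Now take $\zeta=x^TB(nJx_nx_n^TJ-JWJ)x\prec a$. Its permutation average is $x^TBNx$. By (C.4), $\zeta$ differs by $O_\prec(a/m)$ from
$$
x^TB(n\theta^2uu^T-J^-W^-J^-)x,
$$
which has mean zero given $(D_{n-1},z)$. Lemma 8(a), with $Z'=x^TBN^-x$, proves (C.3).

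**Step 3: dissipation.** For fixed $s$ and $t\in\{s,1\}$, define
$$
\omega_t=\frac{\kappa_t^3}{(1+t\hat q)(1+tj_s)}\Big(\frac1{1+t\hat q}+\frac1{1+tj_s}\Big),\qquad M_t=M[(j_s-\hat q)\omega_t].
$$
Since $\partial_sA_s=-nM[(1+s\hat q)^{-2}]$, we have the exact equation
$$
\partial_sJ_s=-N_s+\frac{ns}{\kappa_s^3}J_sM_sJ_s. \tag{C.5}
$$
Introduce
$$
U_s=\kappa^3\,\mathbb E_*\frac{(j_s-\hat q)^2}{(1+\hat q)^2(1+j_s)},\qquad\text{so that }U_1=0 .
$$
The derivative of the fraction with respect to $j_s$ is $(1+\hat q)^{-2}-(1+j_s)^{-2}=(j_s-\hat q)\omega_1/\kappa^3$. Hence
$$
-\partial_sU_s=\mathbb E_*[(j_s-\hat q)\omega_1\,x^TN_sx]-\frac{ns}{\kappa_s^3}\operatorname{tr}(M_1J_sM_sJ_s). \tag{C.6}
$$

Work on $\Omega$, where $|\omega_t|_p\lesssim1$. The identity
$$
\frac{\kappa_s}{1+sq}-\frac\kappa{1+q}=\frac{(1-s)(q-\tau)}{(1+sq)(1+q)},
$$
applied with $q=\hat q$ and $q=j_s$, gives $|\omega_s-\omega_1|_p\lesssim1/\kappa_s$. Hölder's inequality gives $|(j_s-\hat q)g|_{3/2}\lesssim\sqrt{U_s}\,|g|_{12}$ for any $g$. With Lemma 7(b) and (C.2), we obtain
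$$
\|M_1\|+\|M_s\|\lesssim\sqrt{U_s},\qquad \|M_s-M_1\|\lesssim\frac{\sqrt{U_s}}{\kappa_s},\qquad \frac{ns}{\kappa_s^3}\|J_s\|_F^2\lesssim\frac\tau{\kappa_s}. \tag{C.7}
$$
In (C.6), write $M_s=M_1+(M_s-M_1)$. The first part can be discarded, because $\operatorname{tr}(M_1J_sM_1J_s)\ge0$. This leaves
$$
-\partial_sU_s\le C\sqrt{U_s}\,|x^TN_sx|_3+C\frac\tau{\kappa_s^2}U_s .
$$
Now $\int_0^1\tau\kappa_s^{-2}\,ds\le1$ and $\int_0^1\tau\kappa\kappa_s^{-1}\,ds=\kappa\log\kappa\le\tau L$. Grönwall's inequality and (C.3) give
$$
\sup_s\sqrt{U_s}\lesssim\int_0^1|x^TN_sx|_3\,ds\prec\frac{\tau L}{\sqrt m}.
$$
Integrate (C.5), using (C.3), (C.7) and $\int_0^1\tau\kappa_s^{-1}\,ds\le L$. We obtain
$$
x^TB(G-J_0)x\prec\tau L^2/\sqrt m=\tau\delta. \tag{C.8}
$$

**Step 4: identification.** Let $R=J_0$, so that $R^{-1}=nM[\hat w]$. Taking $B=I$ in (C.8) gives $w_R-\hat w\prec\delta/\kappa$. Together with (A.4), this verifies the hypotheses of Lemma 10(b) with a random $\eta\prec\delta$. Since $\|R\|\prec1/m$, we get $\|R-Q\|_1\prec\tau\delta$. Now (C.8) and Lemma 7(a) prove (C.1). ∎

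## Appendix D. Proof of Theorem 1

Existence, uniqueness and the bound $\mathcal O\asymp\tau$ follow from Lemma 10. For $\nu\in[n,n+1]$, put $\Delta=\hat\beta-b$, so that $e=r-x^T\Delta$. Equations (3.1) and (3.2) give
$$
\nu Q\,\mathbb E_*[wex]=-\Delta. \tag{D.1}
$$

**Step 1: moments of the estimator.** We prove that
$$
\mathrm{RSS}\prec m,\qquad \|\Delta\|\prec\sqrt\tau,\qquad\text{and hence}\qquad e\prec\sqrt\kappa. \tag{D.2}
$$
For $\tau\le1$, use $\mathrm{RSS}\le\sum_iy_i^2$, $\|G\|\prec1/n$ and $\|\sum_ix_iy_i\|\prec\sqrt{nd}$. The last bound is the Marcinkiewicz–Zygmund inequality in Hilbert space.

Suppose that $\tau>1$. Since $\|b\|\lesssim1$, we may take $\nu=n$. Put $v=(-\hat\beta,1)$ and $\Lambda=\mathrm{RSS}+m$. Then $e=z^Tv$, and $\Delta$ is a bounded linear function of $v$. Since $\mathrm{RSS}=\sum_i(z_i^Tv)^2$, Lemma 9 gives
$$
\|v\|^2/\Lambda\prec\kappa/m. \tag{D.3}
$$
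It therefore suffices to show that $\Lambda\prec m$.

Take $B$ and $\lambda$ from (B.2) for $F=\kappa M[w]$. We apply Lemma 8(b), with $n,m,\kappa$ held fixed, to
$$
f_1=\frac{mn}{\kappa\Lambda}\,\hat we\,x^TQB(\Delta+\hat weGx),\qquad f_2=\frac{n\hat w^2e^2-\mathrm{RSS}}\Lambda .
$$
Both are $O_\prec(1)$ by (D.3). By (1.1), their numerators at $(D_{n-1},z_n)$ are $mn\,\hat\varepsilon_nx_n^TQB\Delta$ and $n\hat\varepsilon_n^2-\mathrm{RSS}^-$. Here $\hat\varepsilon_i$ are the fitted residuals of the full sample. Also $(\Lambda-\Lambda^-)/\Lambda^-\prec1/m$. The identities $\sum_i\hat\varepsilon_ix_i=0$ and $\sum_i\hat\varepsilon_i^2=\mathrm{RSS}$ now show that both leave-one-out averages are $O_\prec(1/m)$.

It remains to check the stability of $\bar f_1$ and $\bar f_2$. Apart from the stable term $\mathrm{RSS}/\Lambda$, each has the form $(m/\kappa)\,v^THv/\Lambda$. The matrix $H$ depends on the sample only through $G$. By Lemma 7 and (A.3), $\|H\|\prec1$ and $\|H-H^-\|\prec1/m$. Furthermore,
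$$
v-v^-=-\hat\varepsilon_n(G^-x_n,0),\qquad \hat\varepsilon_n/\|v^-\|\prec1/\kappa,\qquad \|G^-x_n\|\prec\kappa/\sqrt m,
$$
and $u^TG^-x_n\prec\kappa/m$ for every unit vector $u$ determined by $D_{n-1}$. The terms linear and quadratic in $v-v^-$ are therefore both small, and
$$
v^THv-(v^-)^TH^-v^-=\|v^-\|^2\,O_\prec(1/m).
$$
Lemma 8(b) gives $\bar f_1,\bar f_2\prec m^{-1/2}$.

Write $\equiv$ for equality up to $(\kappa\Lambda/m)\,O_\prec(\delta+\kappa^{-1/2})$. In $(\kappa\Lambda/m)\bar f_1$ and $(\kappa\Lambda/m)\bar f_2$, replace $\hat w,G$ by $w,Q$ using (C.1), and apply (D.1). Then replace $e^2$ by $(x^T\Delta)^2$. The last replacement costs $O(\|v\|)$, and $\|v\|\le\kappa^{-1/2}(\kappa+\|v\|^2)\equiv0$. We obtain
$$
\Delta^T(B-\mathcal KB)\Delta\equiv0,\qquad \kappa^2\Delta^TM[w^2]\Delta\equiv\frac\kappa m\mathrm{RSS}.
$$
In the same way, $\kappa\,\mathbb E_*[\hat we^2]\equiv\kappa\Delta^TM[w]\Delta$. The decomposition (B.2), with $\lambda=1+O(1/\kappa)$, now gives
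$$
\frac{1+\mathbb E_*[\hat we^2]}\Lambda=\frac1m\big\{1+O_\prec(\delta+\kappa^{-1/2})\big\}. \tag{D.4}
$$

Now let the sample size vary, and put $\Lambda_j=\mathrm{RSS}_j+j-d$. For $n\le j<2d$, (1.1) and (D.3) give $\Lambda_{j+1}/\Lambda_j=1+\xi_j$ with $0\le\xi_j\prec1/(j-d)$. The conditional mean of $\xi_j$ given $D_j$ is (D.4) at sample size $j$.

Let $n_l=d+2^lm$, and let $l_1$ be the largest index with $n_{l_1}\le2d$. For $0\le l<l_1$, put
$$
X_l=\big(\log2-\log(\Lambda_{n_{l+1}}/\Lambda_{n_l})\big)_+\in[0,\log2].
$$
Use $\log(1+\xi)\ge\xi-\xi^2$, apply (D.4) to the conditional means, and apply Burkholder's inequality to the centered sum. This gives
$$
X_l\prec2^{-l/2}\delta+(2^lm/d)^{1/2}\lesssim2^{-l/2}+2^{-(l_1-l)/2}.
$$
Bound the first $k$ and the last $k$ of these variables by $\log2$, and apply Markov's inequality to the sum of the others:
$$
\mathbb P\Big(\sum_lX_l>2k\log2+1\Big)\le C_p2^{-kp/2}.
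$$
Hence $\exp(\sum_lX_l)\prec1$. Since $2^{l_1}m>d/2$ and $\Lambda_{n_{l_1}}\prec d$, we conclude that
$$
\frac{\Lambda_n}m\le\exp\Big(\sum_lX_l\Big)\frac{\Lambda_{n_{l_1}}}{2^{l_1}m}\prec1 .
$$
This proves (D.2).

**Step 2: the moment equations.** Let $\nu\in[n,n+1]$, and let $B$ be deterministic with $\|B\|\le1$. Apply exchangeability and (1.1) to the sample enlarged by the testing pair. This gives
$$
\mathbb E[\hat wGxx^T]=\frac I{n+1},\qquad \mathbb E[\hat wex]=0,\qquad \mathbb E[\hat we\,x^TQB(\Delta+\hat weGx)]=0. \tag{D.5}
$$
The first identity yields
$$
\mathbb EG=\frac\nu{n+1}Q-\nu\,\mathbb E\big[G\,M[\hat w-w]\big]Q .
$$
For $\tau\le1$, (C.1) thus gives $\|\mathbb EG-Q\|\lesssim(n^{-1}+\tau\delta)/n\lesssim\gamma/n$. For $\tau>1$ we have $\gamma\asymp\delta$, and (C.1) can be used directly. In both cases,
$$
|x^TB(\mathbb EG-Q)x|_p\lesssim\tau\gamma. \tag{D.6}
$$
The second identity in (D.5), together with (D.1), gives
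$$
\|\mathbb E\Delta\|=\|\nu Q\,\mathbb E[(\hat w-w)ex]\|\lesssim\tau\delta/\sqrt\kappa. \tag{D.7}
$$
For symmetric $B$, the third identity gives
$$
\mathbb E\Delta^TB\Delta=\nu\,\mathbb E[(\hat w-w)e\,x^TQB\Delta]+\nu\,\mathbb E[\hat w^2e^2x^TQBGx].
$$
By (C.1) and (D.2), the first term is $O(\tau\delta\sqrt{\tau/\kappa})=O(\tau\gamma)$. We make three replacements in the second term.

- Replacing $\hat w^2$ by $w^2$ costs $O(\tau\delta\cdot\tau/\kappa)$.
- Replacing $G$ by $Q$ costs $O(\tau\gamma)$. To see this, split $e^2=r^2+(e^2-r^2)$. Use (D.6) for the first part. Use (C.1) and $e^2-r^2\prec\sqrt{\tau\kappa}$ for the second.
- Dropping the cross term $-2r\,x^T\Delta$ from $e^2$ then costs $O(\tau\kappa^{-1}\|\mathbb E\Delta\|)$.

All three costs are $O(\tau\gamma)$. Put $\Gamma=\mathbb E\Delta\Delta^T$ and subtract the first identity in (B.1):
$$
\big|\operatorname{tr}\{(\Gamma-V)(B-\mathcal KB)\}\big|\lesssim\tau\gamma\|B\|\qquad\text{for all symmetric }B. \tag{D.8}
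$$
Since $\|\mathbb E[rx]\|=\|b\|\lesssim d/n$, (D.7) also gives
$$
\mathrm{Err}R=\mathbb Er^2+\operatorname{tr}\Gamma+O(\tau\gamma). \tag{D.9}
$$

Fitted residuals are orthogonal to linear functions of the inputs, so $\mathrm{Err}T_{n+1}=\mathbb E[\hat wer]$. Since $\mathbb E[wrx]=0$,
$$
\mathrm{Err}T_{n+1}=\mathbb E[wr^2]+\mathbb E[(\hat w-w)r^2]-\mathbb E[(\hat w-w)r\,x^T\Delta].
$$
The last term is $O(\tau\gamma)$ by (C.1) and (D.2). For the middle term, put $q=x^TQx$ and write
$$
\hat w-w=-w^2(\hat q-q)+w^2\hat w(\hat q-q)^2 .
$$
By (D.6) and (C.1), it is $O(\tau\gamma+\tau^2\delta^2/\kappa^3)=O(\tau\gamma)$. Apply this at sample size $n-1$ with $\nu=n$:
$$
\mathrm{Err}T=\mathbb E[wr^2]+O(\tau\gamma). \tag{D.10}
$$

**Step 3: the case $d\le n/2$.** Here $\kappa\le2$. Take $\nu=n$ and $B=(1-\mathcal K)^{-1}I$ in (D.8), which gives $\operatorname{tr}(\Gamma-V)=O(\tau\gamma)$. Then (D.9) and (D.10) are the two error bounds of the theorem.

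**Step 4: the case $d>n/2$.** Here $\tau\asymp\kappa$ and $\gamma\asymp\delta$. Define
$$
Y_n=\frac{\mathbb E\,\mathrm{RSS}_n-\rho(n)}{n-d},
$$
which is $O(1)$ by (D.2). For $k=1,2$ and $\nu\in[n,n+1]$, (C.1), (D.2) and (D.7) give
$$
\mathbb E[\hat w^ke^2]=\mathbb E[w^k(r^2+x^T\Gamma x)]+O(\delta\kappa^{1-k}). \tag{D.11}
$$

For $k=2$ the left side is $\mathbb E\,\mathrm{RSS}_{n+1}/(n+1)$. Subtract the second identity in (B.1). Since $\mathbb E\,\mathrm{RSS}_{n+1}-\mathbb E\,\mathrm{RSS}_n=O(1)$ and $\rho'=O(1)$, we get
$$
\kappa^2\operatorname{tr}\{(\Gamma-V)M[w^2]\}=\kappa Y_n+O(\kappa\delta).
$$
Combine this with (D.8) and (B.2). For every symmetric $F$,
$$
\operatorname{tr}\{(\Gamma-V)F\}=\lambda\kappa Y_n+O(\kappa\delta\|F\|), \tag{D.12}
$$
where $\lambda$ is the coefficient of $F$ in (B.2). The values of $\kappa$ at $n$ and at $\nu$ differ by a factor $1+O(1/m)$, which the error term absorbs.

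For $k=1$ the left side of (D.11) is $\mathbb E\,\mathrm{RSS}_{n+1}-\mathbb E\,\mathrm{RSS}_n$. Use Lemma 10(e), and (D.12) with $F=\kappa M[w]$:
$$
\mathbb E\,\mathrm{RSS}_{n+1}-\mathbb E\,\mathrm{RSS}_n-\rho'(\nu)=Y_n+O(|Y_n|/\kappa+\delta).
$$
Integrate over $\nu\in[n,n+1]$. The left side becomes $(m+1)Y_{n+1}-mY_n$, so
$$
|Y_{n+1}-Y_n|\lesssim\frac{|Y_n|}n+\frac\delta m .
$$
This holds at every sample size from $n$ to $2d-1$, and Step 3 gives $|Y_{2d}|\lesssim d^{-1/2}$. Since $\sum_{j=n}^{2d-1}1/j\le1$, the discrete Grönwall inequality yields
$$
|Y_n|\lesssim d^{-1/2}+L^2\sum_{j\ge m}j^{-3/2}\lesssim\delta .
$$
Thus $\mathrm{Err}T=\mathbb E[wr^2]+O(m\delta/n)$, which is the stated bound for the training error. Taking $F=I$ and $\nu=n$ in (D.12) gives $\operatorname{tr}(\Gamma-V)=O(\kappa\delta)$. With (D.9), this is the stated bound for the testing error.

In both cases, subtracting the two expansions and using $\mathcal O\asymp\tau$ proves (3.4). ∎

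## Appendix E. Proofs of Corollaries 2 and 3

*Corollary 2.* For $\tau\le1$ we have $|1-w|_p\lesssim\tau$, and hence $\|nQ-I\|\lesssim\tau$. In each $L^p$,
$$
1-w=\frac hn+O(\tau^2),\qquad r^2=\varepsilon^2+O(\tau),\qquad x^TVx=O(\tau).
$$
By (3.3),
$$
\operatorname{tr}V=n\,\mathbb E[w^2(r^2+x^TVx)\,x^TQ^2x]. \tag{E.1}
$$
So both $\operatorname{tr}V$ and $\mathbb E[(1-w)r^2]$ equal $\mathbb E[\varepsilon^2h]/n+O(\tau^2)$. Also $\mathbb Er^2=1+\|b\|^2=1+O(\tau^2)$. Since $\tau\gamma\lesssim d^{3/2}/n^2$, Theorem 1 gives the result. ∎

*Corollary 3.* (i) Here $b=0$, and $V=Q$ solves (3.3). Moreover $\mathbb E(1-w)=d/n$.

(ii) Apply (B.2) to $F=nM[w^2r^2]$, whose norm is $O(m/\kappa)$. With (B.4), this gives $\|V-t_0Q\|\lesssim1/n$ for some $t_0=O(1)$. The second identity in (B.1) then gives $\mathbb E[wr^2]=t_0\mathbb Ew+O(\kappa^{-2})$. Hence
$$
\mathcal O=\kappa\,\mathbb E[wr^2]\operatorname{tr}Q+O(1).
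$$
Since $\mathcal O\asymp\tau\to\infty$ and $\gamma\to0$, the claim follows.

(iii) Uniqueness and rotation invariance give $Q=tI$ and $M[w^2]=d^{-1}\mathbb E[w^2h]\,I$. The second identity in (B.1), with $w-w^2=tw^2h$, gives the stated value of $\operatorname{tr}V$.

For large $d$, Lemma 7(c) with $A=sI$ and $s\to\infty$ gives $|d/h|_p\lesssim1$. Hence $|tdw-d/h|_p=|wd/h|_p\lesssim1/\kappa$. By Lemma 7(b) applied to $z$, the matrices $\mathbb E[tdw\,zz^T]$ and $\mathbb E[(d/h)zz^T]$ are both $\asymp1$ and differ by $O(1/\kappa)$. The two weighted least squares minima therefore have ratio $1+O(1/\kappa)$, and (ii) gives (3.5). ∎

## Appendix F. Proof of Proposition 5

Here the law is fixed, and constants may depend on $d$. Put $D=S/n-I$ and $g=n^{-1}\sum_i\varepsilon_ix_i$. Then $\|D\|,\|g\|\prec n^{-1/2}$, and $\|(I+D)^{-1}\|\prec1$ by (A.2). Hence
$$
\mathrm{Opt}=\mathbb E\,g^T\{(I+D)^{-2}+(I+D)^{-1}\}g=\mathbb E\,g^T(2I-3D+4D^2)g+O(n^{-5/2}).
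$$
Let $H=M[h]$ and $a=\mathbb E[\varepsilon hx]$, and define
$$
\mu_1=\mathbb E[\varepsilon^2h],\qquad \mu_2=\mathbb E[\varepsilon^2h^2],\qquad \mu_3=\mathbb E[\varepsilon^2x^THx],\qquad \Theta=\|\mathbb E[\varepsilon x^{\otimes3}]\|_F^2 .
$$
The summands of $g$ and $D$ are centered, so
$$
\mathbb Eg^Tg=\frac{\mu_1}n,\qquad \mathbb Eg^TDg=\frac{\mu_2-\mu_1}{n^2},\qquad \mathbb Eg^TD^2g=\frac{(\mu_3-\mu_1)+\|a\|^2+\Theta}{n^2}+O(n^{-3}).
$$
The three terms in the last numerator come from the three pairings of four indices. The crossing pairing contributes $\mathbb E[\varepsilon_1\varepsilon_2(x_1^Tx_2)^3]=\Theta$, because $\mathbb E[\varepsilon x]=0$.

On the deterministic side, (3.1)–(3.3) give
$$
nQ=I+\frac Hn+O(n^{-2}),\qquad b=-\frac an+O(n^{-2}),\qquad V=\frac{M[\varepsilon^2]}n+O(n^{-2}).
$$
Substituting these expansions, and using (E.1), we find
$$
\mathbb E[(1-w)r^2]=\frac{\mu_1}n+\frac{\mu_3-\mu_2+2\|a\|^2}{n^2}+O(n^{-3}),
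$$
$$
\operatorname{tr}V=\frac{\mu_1}n+\frac{3\mu_3-2\mu_2+2\|a\|^2}{n^2}+O(n^{-3}).
$$
Therefore $n^2(\mathrm{Opt}-\mathcal O)\to4\Theta-\mu_1$.

For the example, take $y=1$ and
$$
x_{ij}=\frac{g_ig_j+g_{ij}}{\sqrt2},\qquad 1\le i<j\le k,
$$
where all $g_i$ and $g_{ij}$ are independent standard normal variables. Then $\Sigma=I$, $\varepsilon=1$ and $\mu_1=d$. Gaussian hypercontractivity gives (B1), and conditioning on $(g_i)$ gives (B2) with $\alpha=1$. The constants do not depend on $k$.

A third moment of $x$ is nonzero only when its three index pairs form a triangle, and then it equals $2^{-3/2}$. Thus $\Theta=\frac34\binom k3$ and $4\Theta-\mu_1=(k-3)d$. ∎
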